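# The Algebraic Degree and Galois Group of ESP-Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** ESP-design interpolates between A-optimal and D-optimal design, and the convex duals of these two endpoints have one-line formulas. We ask how complicated the dual is in between, measured by its algebraic degree and its Galois group. For order $\ell$ in dimension $m$, we show that the degree is an explicit binomial sum of Eulerian numbers, whose maximum over $\ell$ is at least $(m-2)!$. We then prove that for every $1<\ell<m$ the Galois group is the full symmetric group. Apart from two small cases, the dual therefore has no closed form, which settles the problem left open by Mariet and Sra. The same degree and group govern the optimal weights on $m$ generic experiments.

## 1 Introduction

In optimal experimental design one estimates a vector in $\mathbb R^m$ from noisy linear measurements along vectors $x_1,\dots,x_n$. If experiment $i$ receives weight $z_i$, the covariance of the least-squares estimate is proportional to $(\sum_i z_ix_ix_i^\top)^{-1}$. Mariet and Sra [8] measure this matrix by $E_\ell$, the elementary symmetric polynomial (ESP) of order $\ell$ in its eigenvalues. When repetitions are allowed, their convex relaxation with budget $k$ is

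$$\min_{z\ge0,\ \sum_i z_i\le k}\ \frac1\ell\log E_\ell\Big(\big(\textstyle\sum_i z_ix_ix_i^\top\big)^{-1}\Big).\tag{1.1}$$

The order $\ell=1$ gives A-optimal design and $\ell=m$ gives D-optimal design. The same criteria appear earlier as characteristic polynomial criteria [7]. Rounding algorithms for them were developed in [11, 6].

The dual of D-optimal design is the minimum volume covering ellipsoid problem [15]. More generally, Kiefer's matrix means have explicit duals, which are again matrix means [12, Ch. 6]. For ESP-design, the dual derived in [8, §5] maximizes $E_\ell(a(H))$ over the ellipsoids $\{x: x^\top Hx\le1\}$ that contain every $x_i$. Here $a(H)$ is an implicitly defined matrix, known only at the endpoints:

$$a(H)=\operatorname{tr}(H^{1/2})\,H^{1/2}\quad(\ell=1),\qquad a(H)=H\quad(\ell=m).$$

Whether $a(H)$, or at least $E_\ell(a(H))$, has a closed form for other $\ell$ is the open problem with which [8] ends.

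Both quantities are algebraic functions of $H$, so one can ask a finer question: *what are their degree and their Galois group along the interpolation?* Such invariants have been studied for the Fermat–Weber problem [1] and for semidefinite programming [10]. The closest earlier result is due to Michałek, Sturmfels, Uhler and Zwiernik [9], who found Eulerian numbers as the degrees of the gradient maps of ESPs. Our map is different, since it is a gradient with respect to the reciprocals of the variables. The Galois theory of sparse systems with generic coefficients [3] does not apply either, because all coefficients of an ESP equal one. To our knowledge, neither invariant has been determined for any $1<\ell<m$.

**Contributions**

- We determine the algebraic degree $D(m,\ell)$ of the dual for all $m$ and $\ell$ (Theorem 3.2).
- We prove that its Galois group is the full symmetric group whenever $1<\ell<m$ (Theorem 3.3).
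- We deduce that a formula in radicals exists exactly when $\ell\in\{1,m\}$ or $(m,\ell)\in\{(3,2),(4,3)\}$. In all other cases, no formula exists even if it may compute eigenvalues of any matrices of size less than $D(m,\ell)$ (Corollary 5.1).
- We extend the degree and the group to the primal problem with $m$ generic experiments (Corollary 5.2).

## 2 Preliminaries

We write $e_q$ for the ESP of order $q$, with $e_0=1$, and $\nu^L=\prod_{i\in L}\nu_i$. The torus is $\mathbb T^m=(\mathbb C\setminus\{0\})^m$. A *generic* point of an irreducible variety is a point outside some proper subvariety. The symmetric and alternating groups are $\mathfrak S_D$ and $\mathfrak A_D$. The Eulerian number

$$A(a,b)=\sum_{i=0}^b(-1)^i\binom{a+1}{i}(b+1-i)^a$$

counts the permutations of $a$ letters with $b$ descents. The following facts are well known.

**Proposition 2.1.** *For ESPs in $p$ variables and $1\le q\le p$:*

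1. *$e_{q-1}=\partial_ie_q+\nu_i\,\partial_ie_{q-1}$ for each $i$, and $\sum_i\partial_ie_q=(p-q+1)e_{q-1}$;*
2. *$\nabla e_q$ does not vanish on $\mathbb T^p$;*
3. *$e_q$ is irreducible if $q<p$.*

*Proof.* Part 1 is a count of monomials. By part 1, if $\nabla e_q=0$ at a point of $\mathbb T^p$ and $q\ge2$, then $e_{q-1}=0$ and hence $\nabla e_{q-1}=0$ there. Descending to $\nabla e_1\ne0$ proves part 2. Two nonconstant factors of $e_q$ would be homogeneous and would use disjoint sets of variables. All monomials of $e_q$ would then have the same number of variables in the first set, which is false for $q<p$. ∎

We use two standard theorems. The first is that the Galois group of an algebraic function over $\mathbb C$ equals its monodromy group [4]. The second counts critical points.

**Theorem 2.2** (Kouchnirenko [5]; see also [2]). *Let $W$ be a Laurent polynomial in $m$ variables with exponents in a lattice polytope $\mathcal P$. Then $W$ has at most $m!\operatorname{Vol}(\mathcal P)$ nondegenerate critical points in $\mathbb T^m$. Suppose also that $\mathcal P$ is the Newton polytope of $W$, that $0$ is interior to $\mathcal P$, and that for each proper face the sum of the terms of $W$ on that face has no critical point in $\mathbb T^m$. Then $W$ has exactly $m!\operatorname{Vol}(\mathcal P)$ critical points in $\mathbb T^m$, counted with multiplicity.*

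## 3 The dual of ESP-design

### 3.1 Problem formulation

Let $H\succ0$ have eigenvalues $h_1,\dots,h_m$. Following [8, §5], the matrix $a(H)$ has the same eigenvectors as $H$, and its eigenvalues are the positive solution of

$$\lambda_i^2\,\partial_ie_\ell(\lambda)=h_i\,e_\ell(\lambda),\qquad 1\le i\le m.\tag{3.1}$$

This solution exists and is unique. Indeed, (3.1) is the stationarity condition for $\log e_\ell(\lambda)+\sum_ih_i/\lambda_i$, which is coercive and has a positive definite Hessian in the variables $\log\lambda_i$. We write $\mathcal E(h)=E_\ell(a(H))$ for the dual objective.

**Proposition 3.1.** *The fields $\mathbb C(h,\mathcal E)$ and $\mathbb C(h,\lambda_1,\dots,\lambda_m)$ coincide.*

*Proof.* Clearly $\mathcal E=e_\ell(\lambda)$ lies in the second field. By Euler's identity, the minimum of the function above is $\log\mathcal E+\ell$. Differentiating gives $\partial\log\mathcal E/\partial h_i=1/\lambda_i$. A finite extension of $\mathbb C(h)$ is closed under $\partial/\partial h_i$, so $\lambda_i\in\mathbb C(h,\mathcal E)$. ∎

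Thus the value $E_\ell(a(H))$ is algebraically as complicated as the whole spectrum of $a(H)$. Let $D(m,\ell)$ be the degree of this field over $\mathbb C(h)$, and let $G(m,\ell)$ be the Galois group of its normal closure.

The pairs $(\lambda,h)$ that satisfy (3.1) with $e_\ell(\lambda)\ne0$ form the graph of a rational map, which is irreducible. Hence $D(m,\ell)$ is the number of such complex solutions for generic $h$, and $G(m,\ell)$ is their monodromy group.

It is convenient to work with the polynomial map

$$\Theta=\Theta^{m,\ell}:\mathbb C^m\to\mathbb C^m,\qquad \Theta_i(\nu)=\nu_i^2\,\partial_ie_\ell(\nu).$$

It is homogeneous of degree $\ell+1$, so the $(\ell+1)$-th roots of unity act on its fibers, freely away from $0$. For generic $h$, the polynomial $e_\ell$ does not vanish on $\Theta^{-1}(h)$. The map $\nu\mapsto\lambda=e_\ell(\nu)\nu$ is then a bijection from the orbits in $\Theta^{-1}(h)$ to the solutions of (3.1). Its inverse sends $\lambda$ to the points $s\lambda$ with $s^{\ell+1}e_\ell(\lambda)=1$. From now on, a *solution over $h$* means an orbit in $\Theta^{-1}(h)$.

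### 3.2 Algebraic degree

**Theorem 3.2.** *For $1\le\ell\le m$,*

$$D(m,\ell)=\sum_{j=0}^{\ell-1}(-1)^j\binom mj(\ell-j)^j(\ell-j+1)^{m-1-j}.\tag{3.2}$$

*For $\ell<m$ this equals*

$$D(m,\ell)=\sum_{t=0}^{\ell}\binom mt A(m-1-t,\ \ell-t).\tag{3.3}$$

The proof is in Appendix A. By (3.3) we have $D(m,\ell)\ge\binom m\ell$ and $D(m,\ell)\ge A(m-1,\ell)$. The second bound gives $\max_\ell D(m,\ell)\ge(m-2)!$.

**Table 1.** The degrees $D(m,\ell)$.

| $m\backslash\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| 3 | 4 | 3 | 1 | | | | | |
| 4 | 8 | 11 | 4 | 1 | | | | |
| 5 | 16 | 41 | 26 | 5 | 1 | | | |
| 6 | 32 | 147 | 172 | 57 | 6 | 1 | | |
| 7 | 64 | 505 | 1030 | 645 | 120 | 7 | 1 | |
| 8 | 128 | 1675 | 5616 | 6141 | 2256 | 247 | 8 | 1 |

Two cases can be seen by hand.

- For $\ell=m-1$, system (3.1) reduces to $\lambda_i=h_i+t$ and $\sum_it/(h_i+t)=1$, an equation of degree $m$.
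- For $(m,\ell)=(4,2)$ and $H=I$, there are eleven solutions. Up to scaling they are $(1,1,1,1)$, the four rearrangements of $(3,3,3,-2)$, and the six rearrangements of $(1,1,\rho,\rho)$, where $\rho$ is a fixed root of $\rho^2+3\rho+1$.

### 3.3 Galois group

A large degree does not by itself rule out a formula. For $\ell=1$ the degree is $2^{m-1}$, yet the group is $(\mathbb Z/2)^{m-1}$ and square roots suffice. No intermediate order retains any such structure.

**Theorem 3.3.** *If $1<\ell<m$, then $G(m,\ell)=\mathfrak S_{D(m,\ell)}$.*

## 4 Monodromy analysis

We prove Theorem 3.3 by letting one eigenvalue of $H$ tend to zero. Throughout this section $2\le\ell\le m-1$. We write $\nu=(\nu',\nu_m)$, $h=(h',h_m)$ and $\theta=\Theta^{m-1,\ell}$.

### 4.1 Solutions near a coordinate hyperplane

Since $\Theta_m=\nu_m^2\,e_{\ell-1}(\nu')$, the preimage of the hyperplane $\{h_m=0\}$ has two irreducible components:

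$$X_1=\{\nu_m=0\},\qquad X_2=\{e_{\ell-1}(\nu')=0\}.$$

On $X_1$ the map is $(\theta,0)$. The two components meet in $Y\times\{0\}$, where $Y=\{e_{\ell-1}=0\}\subset\mathbb C^{m-1}$. Let $\Gamma$ be the closure of $\theta(Y)$. The key fact is that $\Gamma$ has an explicit conormal.

**Lemma 4.1.** *The variety $\Gamma$ is an irreducible hypersurface, not contained in a coordinate hyperplane. For generic $\nu'\in Y$, its conormal at $\theta(\nu')$ is $\sum_{i<m}dh_i/\nu_i^2$. The preimages in $Y$ of a generic point of $\Gamma$ form a single orbit.*

**Lemma 4.2.** *The map $\Theta$ is proper over a neighborhood of $(h',0)$ if $h'$ is a generic point of $\mathbb C^{m-1}$, and also if $h'$ is a generic point of $\Gamma$.*

Both lemmas are proved in Appendix B. By Lemma 4.2 and generic smoothness, the hyperplane $\{h_m=0\}$ has a dense Zariski open subset $U_0$, with $h'\in\mathbb T^{m-1}$, such that:

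- $\Theta$ is proper near each point of $U_0$;
- over $U_0$, the components $X_1$ and $X_2$ are disjoint unramified coverings.

At a point of $X_2$ over $U_0$ we have $d\Theta_m\neq0$ by Proposition 2.1(2), so $\Theta$ is a local isomorphism. At a point of $X_1$ over $U_0$, the map is $(h',v)\mapsto(h',v^2)$ in suitable local coordinates.

For $h$ close to $U_0$ with $h_m\ne0$, the solutions therefore split into *singles*, which lie near $X_2$, and *pairs*, which lie near $X_1$. The monodromy acts on them as follows.

- **(M1)** A small loop around $\{h_m=0\}$ fixes every single and exchanges the two members of every pair.
- **(M2)** Loops in $U_0$, pushed slightly off the hyperplane, permute the pairs as $G(m-1,\ell)$. They permute the singles transitively, because $X_2$ is irreducible.

### 4.2 Linking the solutions

Call two solutions *linked* if they are equal or if the transposition exchanging them belongs to the monodromy group. This is an equivalence relation, and it is preserved by analytic continuation. The group is the full symmetric group exactly when all solutions are linked.

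**Lemma 4.3.** *Some single is linked to a member of some pair.*

The proof, in Appendix C, examines a neighborhood of $Y\times\{0\}$. There, a fold of $\Theta$ has a critical image so flat against $\{h_m=0\}$ that no other solution can ramify over it.

*Proof of Theorem 3.3.* Fix $\ell\ge2$ and use induction on $m$. For $m=\ell$ there is one solution and the group is $\mathfrak S_1$. Let $m>\ell$, and suppose that $G(m-1,\ell)$ is the full symmetric group.

By Lemma 4.3 and (M2), every single is linked to a member of some pair, and every pair has a member linked to some single. Applying (M1) shows that the other member is linked to the same single. Hence

$$\text{the two members of every pair are linked.}\tag{4.1}$$

Linking thus induces an equivalence relation on the pairs. By (M2), this relation is invariant under all permutations of the pairs. So either no two distinct pairs are linked, or all pairs are linked. In the second case all solutions are linked and we are done. If $m=\ell+1$ there is only one pair, so the second case holds.

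Let $m\ge\ell+2$, and take a generic $\nu''\in\mathbb C^{m-2}$. Then $e_{\ell-1}(\nu'')\ne0$, and $\Theta^{m-2,\ell}$ is a local isomorphism at $\nu''$. Near $(\nu'',0,0)$, the map $\Theta$ therefore has the form

$$(h'',v_1,v_2)\mapsto(h'',v_1^2,v_2^2).$$

The solutions with coordinates $(v_1,v_2)$ and $(-v_1,v_2)$ form a pair for the hyperplane $\{h_{m-1}=0\}$. They are linked, by (4.1) with the indices $m-1$ and $m$ exchanged. For the hyperplane $\{h_m=0\}$, they belong to different pairs. So two distinct pairs are linked, and the second case holds. ∎

## 5 Further implications

We first answer the question of [8].

**Corollary 5.1.** *Let $1<\ell<m$ with $(m,\ell)\notin\{(3,2),(4,3)\}$, and put $D=D(m,\ell)$. Consider a tower $\mathbb C(h)=K_0\subseteq\dots\subseteq K_r$. Suppose that each step adjoins an element that is transcendental, or a radical, or algebraic of degree less than $D$. Then $K_r$ contains neither $E_\ell(a(H))$ nor any $\lambda_i$.*

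*Proof.* We have $D\ge\binom m\ell\ge5$. We claim that the Galois group of the solutions over each $K_j$ contains $\mathfrak A_D$. This holds for $K_0$ by Theorem 3.3.

A transcendental step does not change the group. A radical step passes to a normal subgroup with cyclic quotient. A step of degree less than $D$ passes to a subgroup of index less than $D$. Since $\mathfrak A_D$ is perfect and has no proper subgroup of index less than $D$, the claim follows.

As $\mathfrak A_D$ is transitive, an element of $\mathbb C(h,\lambda)$ that lies in $K_r$ takes the same value on all solutions, so it lies in $\mathbb C(h)$. For $\mathcal E$ this contradicts Proposition 3.1. If one $\lambda_i$ lay in $\mathbb C(h)$, then all would by symmetry, contradicting $D>1$. ∎

Exponentials, logarithms and antiderivatives are covered. When such an element is algebraic over the preceding field, its trace or norm shows that it lies in that field or is a radical. Eigenvalues of matrices of size less than $D$ are covered as well. In the two excluded cases $D$ is $3$ or $4$, so radicals suffice.

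The obstruction persists for numerical inputs. The Galois group over $\mathbb Q(h)$ contains $G(m,\ell)$, so it is also $\mathfrak S_D$. By Hilbert's irreducibility theorem, for a density-one set of positive integer vectors $h$, the number $\mathcal E(h)$ has degree $D$ and Galois group $\mathfrak S_D$ over $\mathbb Q$.

We next turn to the primal problem. With $m$ linearly independent experiments, the A-optimal and D-optimal weights are explicit [13]. The intermediate weights inherit the complexity of the dual.

**Corollary 5.2.** *Let $1<\ell<m$, and let $X$ be an invertible $m\times m$ matrix with rows $x_i^\top$. The optimal weight vector of (1.1) with $k=1$ is an algebraic function of $XX^\top$ of degree $D(m,\ell)$, with Galois group $\mathfrak S_{D(m,\ell)}$.*

*Proof.* Put $K=(XX^\top)^{-1}$ and $P_K(\nu)=\sum_{|L|=\ell}\det(K[L|L])\,\nu^L$. The problem is to minimize $P_K(1/z_1,\dots,1/z_m)$ on the simplex. Its solution is $z_i\propto1/\nu_i$, where $\nu$ is the positive critical point of

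$$P_K(\nu)+\sum_i1/\nu_i.$$

This critical point is nondegenerate, by convexity in $\log\nu$. Two critical points are proportional only when they lie in the same orbit, so distinct orbits give distinct weight vectors.

By Theorem 2.2 and the volume computed in Appendix A, there are at most $(\ell+1)D(m,\ell)$ nondegenerate critical points. The matrices $K$ that attain this number form a Zariski open set, over which the orbits form a covering. For $K=\operatorname{Diag}(h)$, the substitution $\nu_i\mapsto\nu_i/h_i$ gives the equations $\Theta(\nu)=h$. So the open set contains the generic diagonal matrices, and loops of diagonal matrices already generate $\mathfrak S_{D(m,\ell)}$. ∎

**Remark 5.3.** These results concern exact formulas and do not obstruct efficient optimization. In fact, it follows from [14] that (1.1) is a semidefinite program of polynomial size.

For $M\succ0$, the number $1/E_\ell(M^{-1})$ is the product of the ratios $\rho_j=E_j(M)/E_{j-1}(M)$ over $m-\ell<j\le m$. These ratios decrease in $j$ by Newton's inequalities. Hence $t\le\rho_j$ holds exactly when $E_i(M\oplus(-t))\ge0$ for all $i\le j$. Saunderson and Parrilo [14] represent the cone $\{Z: E_1(Z),\dots,E_j(Z)\ge0\}$ by linear matrix inequalities of polynomial size. It remains to maximize the geometric mean of $\ell$ such variables $t$, which is semidefinite representable.

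## 6 Conclusion and future work

We determined the algebraic degree and the Galois group of the dual of ESP-design for every order and dimension. The degree is a binomial sum of Eulerian numbers, and the group is as large as possible at every order strictly between A- and D-optimality. The explicit duals at the endpoints thus extend to only two intermediate cases.

Two questions remain. The first is to find the degree and group for the ratio criteria $E_{q}/E_{q'}$ of [11]. The second is to find the degree of (1.1) when the optimal design has more than $m$ support points.

## A Counting the solutions

For $h\in\mathbb T^m$, the fiber $\Theta^{-1}(h)$ is the set of critical points in $\mathbb T^m$ of

$$W_h(\nu)=e_\ell(\nu)+\sum_ih_i/\nu_i.$$

These critical points are nondegenerate when $h$ is a regular value of $\Theta$, which holds for generic $h$.

### A.1 Face polynomials

For $\omega\in\mathbb R^m$, put $\omega(L)=\sum_{i\in L}\omega_i$. The monomials $\nu^L$ of $e_\ell$ that minimize $\omega(L)$ sum to $\nu^Ie_q(\nu_J)$, where $I$ and $J$ are disjoint and $1\le q\le|J|$.

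A *face polynomial* is a nonzero expression

$$F=P+\sum_{i\in C}h_i/\nu_i,$$

where $P$ is zero or such a sum, and the exponents of $F$ lie on an affine hyperplane that misses the origin. There are finitely many face polynomials. Put

$$\mathcal I_F=\{(h,\nu)\in\mathbb C^m\times\mathbb T^m:\nabla_\nu F=0\}.$$

**Lemma A.1.** *If $C=\emptyset$, then $\mathcal I_F$ is empty. Otherwise, the form $\sum_{i\in C}dh_i/\nu_i$ vanishes on every smooth subvariety of $\mathcal I_F$. In particular, $F$ has no critical point in $\mathbb T^m$ for generic $(h_i)_{i\in C}$.*

*Proof.* The first claim is Proposition 2.1(2). Since $F$ is weighted homogeneous of nonzero degree, Euler's identity gives $F=0$ on $\mathcal I_F$. Differentiating this relation and using $\nabla_\nu F=0$ gives the second claim. The projection of $\mathcal I_F$ to the variables $(h_i)_{i\in C}$ is therefore nowhere a submersion, so it is not dominant. ∎

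### A.2 Proof of Theorem 3.2

The Newton polytope $\mathcal P$ of $W_h$ is the convex hull of the indicator vectors of the $\ell$-subsets and the negatives of the unit vectors. It is full-dimensional, and $0$ is a combination of all these points with positive coefficients. So $0$ is interior, and each proper face gives a face polynomial. By Lemma A.1 and Theorem 2.2,

$$(\ell+1)D(m,\ell)=m!\operatorname{Vol}(\mathcal P).$$

A point of the cone over $\mathcal P$ has the form $y=u-w$. Here $u\in[0,t]^m$ with $\sum_iu_i=\ell t$ for some $t\ge0$, and $w\ge0$. Its height is

$$t+\sum_iw_i=(\ell+1)t-\sum_iy_i.$$

Given $(y,t)$ with $t\ge0$, such a vector $u$ exists exactly when $y_i\le t$ for all $i$ and $\sum_iy_i^+\le\ell t$. The integral of $\exp(-\text{height})$ over the cone is $m!\operatorname{Vol}(\mathcal P)$. Changing variables from the height to $t$ gives

$$D(m,\ell)=\int_{t\ge0,\ y_i\le t,\ \sum_iy_i^+\le\ell t}\exp\Big(-(\ell+1)t+\sum_iy_i\Big)\,dy\,dt.$$

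We remove the constraints $y_i\le t$ by inclusion–exclusion. Consider the term in which $y_i>t$ is imposed on a set $J$ of $j$ indices, and put $c=\ell-j$. This term vanishes unless $c>0$. After replacing $y_i$ by $y_i+t$ for $i\in J$, it becomes the integral of $\exp(-(c+1)t+\sum_iy_i)$ over

$$\Big\{y_i>0\text{ for }i\in J,\ \ \sum_iy_i^+\le ct\Big\}.$$

Integration in $t$ leaves

$$\frac1{c+1}\prod_i\exp\Big(y_i-\frac{c+1}{c}\,y_i^+\Big).$$

Each factor integrates to $c$ on the positive half-line and to $1$ on the negative half-line. The term is therefore $c^j(c+1)^{m-1-j}$, which proves (3.2).

For (3.3), insert the defining sum for $A(m-1-t,\ell-t)$, with summation index $i$. Collect the terms with $t+i=j$, and again put $c=\ell-j$. Their sum is

$$\binom mj(c+1)^{m-1-j}\sum_{i=0}^j\binom ji\big(-(c+1)\big)^i=(-1)^j\binom mj\,c^j(c+1)^{m-1-j}.$$

This is the $j$-th term of (3.2), and it vanishes for $j=\ell$. ∎

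## B The hypersurface $\Gamma$ and properness

### B.1 Proof of Lemma 4.1

Put $p=m-1$ and $q=\ell-1$, so that $1\le q<p$. All ESPs in this subsection have $p$ variables, and we drop the prime from $\nu'$. The hypersurface $Y=\{e_q=0\}$ is irreducible. On $Y$, Proposition 2.1(1) gives $\partial_ie_\ell=-\nu_i\partial_ie_q$, and hence $\theta_i=-\nu_i^3\partial_ie_q$.

*Dimension.* Consider the point $\nu^*=(1,\dots,1,-(p-q)/q)$, which lies in $Y$. The tangent space of $Y$ there is spanned by $\nu^*$ and by the vectors $\xi$ with $\xi_p=0$ and $\sum_i\xi_i=0$. The differential of $\theta$ sends $\nu^*$ to $(\ell+1)\theta(\nu^*)$, whose last coordinate is nonzero.

If $p\ge3$, then by symmetry the differential multiplies each such $\xi$ by one scalar $\gamma$. At $\nu^*$ we have

$$\partial_1e_q=\frac1q\binom{p-2}{q-1},\qquad \partial_1\partial_2e_q=\frac2q\binom{p-3}{q-2}.$$

Taking $\xi=(1,-1,0,\dots,0)$ gives

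$$\gamma=-3\,\partial_1e_q+\partial_1\partial_2e_q=-\frac1q\binom{p-2}{q-1}\Big(3-\frac{2(q-1)}{p-2}\Big).$$

This is nonzero because $q-1\le p-2$. So $\theta|_Y$ is an immersion at $\nu^*$, and $\Gamma$ is a hypersurface. Since $\theta_p(\nu^*)\ne0$ and $\Gamma$ is symmetric, $\Gamma$ lies in no coordinate hyperplane.

*Conormal.* At points of $Y\cap\mathbb T^p$, Proposition 2.1(1) gives

$$\sum_i\frac{d\theta_i}{\nu_i^2}=d\Big(\sum_i\partial_ie_\ell\Big)+2\sum_i\frac{\partial_ie_\ell}{\nu_i}\,d\nu_i=(p-\ell+1)\,de_q-2\,de_q.$$

This form vanishes on the tangent space of $Y$, which identifies the conormal.

*Fibers.* Let $\nu,\tilde\nu\in Y$ lie over the same generic point of $\Gamma$. Both are generic in $Y$, because $\theta|_Y$ is generically finite. Their conormals are proportional, so $\tilde\nu_i=c\,\varepsilon_i\nu_i$ for a scalar $c$ and signs $\varepsilon_i$.

Since $\nu$ is generic and there are finitely many sign changes, this sign change preserves $Y$. It therefore multiplies all monomials of $e_q$ by the same sign. As $1\le q<p$, all $\varepsilon_i$ are equal. So $\tilde\nu$ is a multiple of $\nu$, and by homogeneity the two lie in the same orbit. ∎

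### B.2 Proof of Lemma 4.2

Let $h^0=(h',0)$ with $h'\in\mathbb T^{m-1}$, and suppose that $\Theta$ is not proper over any neighborhood of $h^0$. By curve selection, there is a vector $\nu(t)$ of convergent Laurent series, unbounded as $t\to0$, such that $h(t)=\Theta(\nu(t))\to h^0$ and $h(t)\in\mathbb T^m$ for small $t\ne0$.

Let $\omega_i$ be the order of $\nu_i(t)$. Let $\mu$ be the least order among the terms $\nu^L$ and $h_i/\nu_i$ of $W_{h(t)}(\nu(t))$. For $i<m$, the term $h_i/\nu_i$ has order $-\omega_i$.

*Step 1: $\mu<0$.* If $\mu\ge0$, then $\omega_i\le0$ for $i<m$, and $\omega(L)\ge0$ for every $\ell$-set $L$. The sets $L\subseteq\{1,\dots,m-1\}$ force $\omega_i=0$ for $i<m$. The sets containing $m$ then force $\omega_m\ge0$. This contradicts unboundedness.

*Step 2: the term $h_m/\nu_m$ has order greater than $\mu$.* Otherwise, since $h_m(t)\to0$, we have $\omega_m>-\mu\ge\omega_i$ for all $i<m$. The equation $\nu_m\partial_me_\ell=h_m/\nu_m$ shows that $\omega(L)=\mu$ for some $L$ containing $m$. Replacing $m$ by an index outside $L$ gives a term of order less than $\mu$, a contradiction.

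*Step 3: a face polynomial has a critical point.* The terms of order $\mu$ form a face polynomial $F$ with $C\subseteq\{1,\dots,m-1\}$. Let $\tilde\nu\in\mathbb T^m$ be the vector of leading coefficients of $\nu(t)$. Taking the coefficient of $t^\mu$ in the equations $\nu_i\partial_iW_{h(t)}=0$ gives $(h^0,\tilde\nu)\in\mathcal I_F$. By Lemma A.1, this is impossible for generic $h'\in\mathbb C^{m-1}$.

*Step 4: the case of $\Gamma$.* Suppose that properness fails on a dense subset of $\Gamma$. Then one face polynomial $F$ arises in Step 3 for a dense subset. So some subvariety of $\mathcal I_F$ dominates $\Gamma\times\{0\}$, and by Lemma A.1 the form $\sum_{i\in C}dh_i/\tilde\nu_i$ is the conormal of $\Gamma$ at a generic point $\theta(\nu')$.

Comparison with Lemma 4.1 shows that $C=\{1,\dots,m-1\}$, and that $\tilde\nu_i=c\,\nu_i^2$ for $i<m$ and some $c\ne0$. In particular, the orders that produced $F$ satisfy $\omega_i=-\mu>0$ for all $i<m$.

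We have $P\neq0$, since otherwise $F$ has no critical point. So $\omega(L)=\mu<0$ for some $L$, which forces $\omega_m<0$. The minimizing sets $L$ are then exactly those containing $m$. Thus $P$ is the last variable times $e_{\ell-1}$ of the others, and the equation $\partial_mF=0$ reads $e_{\ell-1}(\tilde\nu')=0$.

It follows that $e_{\ell-1}(\nu_1^2,\dots,\nu_{m-1}^2)$ vanishes identically on $Y$. But it is positive at the real point $\nu^*$ of §B.1. ∎

## C Obtaining a transposition

We prove Lemma 4.3. Let $\nu^0$ be a generic point of $Y\times\{0\}$, and put $h^0=\Theta(\nu^0)$. By Lemma 4.2, the preimage of a small ball around $h^0$ is a disjoint union of small connected neighborhoods of the finitely many points of $\Theta^{-1}(h^0)$. Let $N$ be the neighborhood of $\nu^0$.

*Local form.* On the target, choose local coordinates $(y,\epsilon,h_m)$, where $(y,\epsilon)$ are coordinates for $h'$ and $\Gamma=\{\epsilon=0\}$. On the source, put $s=e_{\ell-1}(\nu')$. Since $\theta|_Y$ is an immersion, $(y,s,\nu_m)$ are local coordinates at $\nu^0$, where $y$ is pulled back by $\Theta$. For $i<m$,

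$$\Theta_i=\nu_i^2\big(\partial_ie_\ell(\nu')+\nu_m\,\partial_ie_{\ell-1}(\nu')\big).$$

By Lemma 4.1, the derivative $\partial\epsilon/\partial\nu_m$ at $\nu^0$ is a nonzero multiple of

$$\sum_{i<m}\partial_ie_{\ell-1}(\nu')=(m-\ell+1)\,e_{\ell-2}(\nu').$$

This is nonzero at a generic point of $Y$. Hence $(y,s,\epsilon)$ are also local coordinates at $\nu^0$.

In these coordinates $X_1$ is a graph $\epsilon=\psi(y,s)$, with $\psi(y,0)=0$. The function $\psi$ is not identically zero, because $\theta$ is dominant. As $\nu^0$ is generic, $\psi$ is $s^d$ times a unit, for some $d\ge1$. The map $\Theta$ preserves $y$ and $\epsilon$, and

$$h_m=\nu_m^2\,s=g\,s\,(\epsilon-\psi)^2$$

for a unit $g$.

*The fold.* The Jacobian determinant is $\partial_sh_m=(\epsilon-\psi)J$, where

$$J=(g+s\,\partial_sg)(\epsilon-\psi)-2gs\,\partial_s\psi.$$

Since $\partial_\epsilon J\ne0$ at $\nu^0$, the set $R=\{J=0\}$ is a smooth hypersurface parametrized by $(y,s)$. On $R$ we have $\epsilon-\psi=(2d+O(s))\psi$, and therefore

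$$\epsilon=s^d\cdot\text{unit},\qquad h_m=s^{2d+1}\cdot\text{unit}.\tag{C.1}$$

Let $B=\Theta(R)$. The ratio $h_m/\epsilon^2$ is $s$ times a unit, so $R\to B$ is injective where $s\ne0$. Also $\epsilon$ has nonzero $s$-derivative along $R$ where $s\neq0$. This gives $\partial_sJ\ne0$, and hence $\partial_s^2h_m\ne0$, at those points. So over a generic point of $B$, the neighborhood $N$ contains exactly one critical point, and it is a simple fold.

By (C.1), the conormal of $B$ is

$$\eta=dh_m+O(s^{d+1})\,d\epsilon+O(s^{2d+1})\,dy=dh_m+o\big(|h_m|^{1/2}\big).\tag{C.2}$$

*No other solution ramifies over $B$.* Let $\tilde\nu\in\Theta^{-1}(h^0)$ lie outside the orbit of $\nu^0$. By Lemma 4.1, exactly one of $\tilde\nu_m$ and $e_{\ell-1}(\tilde\nu')$ vanishes. Moreover $\tilde\nu'\in\mathbb T^{m-1}$, because the first $m-1$ coordinates of $h^0$ are nonzero. By Proposition 2.1(2), near $\tilde\nu$ the function $\Theta_m$ is either a local coordinate or the square of one. In both cases

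$$\|d\Theta_m\|\ge c\,|\Theta_m|^{1/2}\quad\text{near }\tilde\nu,\text{ for some }c>0.\tag{C.3}$$

Suppose that a component of the critical hypersurface through $\tilde\nu$ maps onto $B$. At its generic points, the image of $d\Theta$ is the tangent space of $B$, so $\Theta^*\eta=0$. By (C.2), this gives $\|d\Theta_m\|=o(|\Theta_m|^{1/2})$ as these points tend to $\tilde\nu$. That contradicts (C.3).

Over a generic point of $B$ near $h^0$, the only critical points are thus the fold in $N$ and its multiples by roots of unity. A small loop around $B$ acts on the solutions as a transposition of two solutions represented in $N$.

*Conclusion.* Removing a proper analytic subset from $N$ leaves it connected. So loops in the ball permute the solutions represented in $N$ transitively, and each of them is linked to another one.

Now take $h$ in the ball and close to $U_0$. In the coordinates above, $X_2\cap N=\{s=0\}$ maps isomorphically onto the part of $\{h_m=0\}$ in the ball. So exactly one solution represented in $N$ is a single. It is linked to another solution in $N$, which must belong to a pair. ∎
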